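# Property Leakage of Stochastic Gradient Langevin Dynamics: A Sharp Hierarchy via Gradient Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out analysis shows that Stochastic Gradient Langevin Dynamics (SGLD) hides each of its $n$ training records while the budget $\Gamma=L^2\sum_t\alpha_t$ is small compared with $n^2$. Here $L$ bounds the gradients and $\alpha_t$ are the step sizes. We ask how long SGLD hides a property of the population. Suppose that two populations give the per-example gradient the same moments below order $k\ge2$. With $\rho=\Gamma/(2n^2)$, we prove that the worst-case squared Hellinger distance between the two full-batch trajectories is
$$\Theta_k\big(\min\{1,\ n^2\rho^k,\ n\rho^{k-1}\}\big).$$
The property is therefore hidden until $\Gamma\asymp n^{2-1/(k-1)}$, and in general no longer. The upper bound needs no convexity or smoothness and does not depend on the dimension. We extend the result to mini-batches with small steps, and deduce a sharp central limit theorem for the whole trajectory.

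## 1 Introduction

A trained model can disclose information about individual records, and also about the population they came from. For SGLD, the first kind of disclosure is well studied. Wu et al. (2021) bound the Rényi divergence of order $\lambda$ between runs on adjacent datasets by $\lambda\Gamma/n^2$. From this they recover generalization bounds of the stability type (Mou et al. 2018) and of the information type (Bu, Zou and Veeravalli 2020).

Their last experiment concerns a property attack, whose accuracy drops when SGLD replaces SGD. They give no theorem about property attacks. Changing the population may change all $n$ records, so applying their bound record by record only covers $\Gamma\ll1$. This leaves a question: *which properties of the population stay hidden in the range $1\ll\Gamma\ll n^2$, and for how long?*

We answer it for an attacker who sees every iterate. A property that changes the mean gradient can be exposed at constant budget. One that first changes the second, third or fourth gradient moments stays hidden until $\Gamma$ reaches $n$, $n^{3/2}$ or $n^{5/3}$, respectively. Each threshold is attained, and the exponents increase to the membership exponent $2$.

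The difficulty is that SGLD reuses its data, so it evaluates gradients at points that depend on the sample. Replacing one record at a time handles this dependence, but uses only the injected noise and stops at $\Gamma\asymp n^{2-2/k}$. To reach the true threshold, we show that the randomness of the other records provides additional cover, even though the trajectory has adapted to them. We reduce the problem to the effect of duplicating a record, and bound that effect by a martingale comparison.

## 2 Theoretical Framework

### 2.1 Preliminaries

Let $\ell(z,w)$, $w\in\mathbb R^d$, be a loss with a jointly measurable gradient satisfying $\|\nabla\ell(z,w)\|\le L$. The records $z_1,\dots,z_n$ are i.i.d. From a fixed $w_0$, SGLD performs
$$w_t=w_{t-1}-\frac{\alpha_t}{b_t}\sum_{i\in\mathcal B_t}\nabla\ell(z_i,w_{t-1})+\sqrt{2\alpha_t}\,\xi_t,\qquad t=1,\dots,T. \tag{1}$$
Here $\xi_t\sim\mathcal N(0,I)$ and $\mathcal B_t$ is a uniform subset of $[n]$ of size $b_t\ge1$, all independent. The run is *full-batch* if every $b_t=n$. We put
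$$\Gamma=L^2\sum_t\alpha_t,\qquad \rho=\frac{\Gamma}{2n^2},\qquad \Psi_k=\min\{1,\ n^2\rho^k,\ n\rho^{k-1}\}.$$

We use the property inference game of Suri and Evans (2022). The sample comes from one of two known populations $\mathcal D_0,\mathcal D_1$, and the attacker must say which. Let $P_0,P_1$ be the resulting laws of $(w_1,\dots,w_T)$, averaged over the sample. We measure leakage by the squared Hellinger distance
$$D_H(P,Q)=\tfrac12\int(\sqrt p-\sqrt q)^2.$$
The best attack has accuracy $(1+\mathrm{TV})/2$, and $D_H\le\mathrm{TV}\le\sqrt{2D_H}$.

**Definition 1 (Agreement below order $k$).** The populations *agree below order $k$* if, for all $j<k$ and all $w^1,\dots,w^j$, the tensor
$$\mathbb E\big[\nabla\ell(z,w^1)\otimes\cdots\otimes\nabla\ell(z,w^j)\big]$$
is the same under $\mathcal D_0$ and $\mathcal D_1$. For given $n,L,(\alpha_t),(b_t)$, let $\mathrm{Leak}_k$ be the supremum of $D_H(P_0,P_1)$ over all dimensions, losses and such pairs.

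Throughout, $k\ge2$. Positive constants $c,C$ depend only on $k$ and on the auxiliary parameters $q,K,m,v_0$ where these occur.

### 2.2 Property Leakage Analysis

In this subsection the run is full-batch. The trajectory is in bijection with the normalized increments
$$y_t=\frac{w_t-w_{t-1}}{\sqrt{2\alpha_t}}=\sum_{i=1}^n g_t(z_i)+\xi_t,\qquad g_t(z)=-\frac{\sqrt{\alpha_t/2}}{n}\,\nabla\ell(z,w_{t-1}).$$
The function $g_t$ is determined by $y_{<t}$. Write $G(z)=G(z;y)=(g_1(z),\dots,g_T(z))$, so that $\|G(z)\|^2\le\rho$.

For a list $A$ of records, put $G(A)=\sum_{z\in A}G(z)$. The recursion run on $A$, with the factor $1/n$ unchanged, has density
$$p_A(y)=\gamma\big(y-G(A;y)\big),$$
where $\gamma$ is the standard Gaussian density on $\mathbb R^{dT}$. We first bound the likelihood ratios between such densities.

**Lemma 1 (Adaptive shifts).** *Let $\xi_t$ be standard Gaussian and independent of the past, and let $h_t$ be determined by the past. Suppose $V=\sum_t\|h_t\|^2\le v\le v_0$. With $M=\sum_t\langle h_t,\xi_t\rangle$, define*
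$$\Lambda(\zeta)=e^{\zeta M-\zeta^2V/2}=\sum_{i\ge0}\Lambda_i\zeta^i,\qquad \Lambda_{\ge K}=\sum_{i\ge K}\Lambda_i.$$
*Then $\|\Lambda_{\ge K}\|_q\le Cv^{K/2}$ and $\|1/\Lambda(1)\|_q\le C$ for every $q\ge2$.*

**Proof.** We have $\mathbb E\Lambda(a)=1$ for real $a$. For complex $\zeta$,
$$|\Lambda(\zeta)|^q\le\Lambda(q\operatorname{Re}\zeta)\,e^{q^2|\zeta|^2v/2},$$
so $\|\Lambda(\zeta)\|_q\le e^{q|\zeta|^2v/2}$. Cauchy's formula on the circle of radius $R=2\sqrt{v_0/v}\ge2$ gives $\|\Lambda_i\|_q\le e^{2qv_0}R^{-i}$. Summing over $i\ge K$ proves the first claim. The second follows from $1/\Lambda(1)=e^V\Lambda(-1)$. ∎

For the next two lemmas, assume $\rho\le1$. Fix a population $\mathcal D$ and a bounded function $\varphi$, and let $\|\varphi\|$ be its $L^2(\mathcal D)$ norm. Let $z,z_1,z_2,\dots$ be i.i.d. from $\mathcal D$, and write $z^{\times j}$ for $j$ copies of $z$. Define the following functions of $y$:
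$$p=\mathbb E\,p_{z_1,\dots,z_n},\qquad f_j=\mathbb E\big[\varphi(z)\,p_{z^{\times j},z_1,\dots,z_{n-j}}\big],\qquad F_m=\sum_{j=0}^m(-1)^{m-j}\binom mj f_j.$$
We measure them in the norm $\|f\|_*^2=\int f^2/p$.

The derivative of $p$ when $\mathcal D$ moves in the direction $\varphi\,d\mathcal D$ is $nf_1$, so our goal is to bound $\|f_1\|_*$. The function $F_m$ is an $m$-th difference in the multiplicity of one record. Agreement below order $k$ will enter as the condition
$$\mathbb E\big[\varphi(z)\,Q(G(z;y))\big]=0\quad\text{for all }y\text{ and all polynomials }Q\text{ of degree}<k. \tag{2}$$

The argument has two steps: (1) express $f_1$ through the differences $F_m$ with $m\ge k$; (2) show that each difference gains a factor from the other records.

**Lemma 2 (Reduction to duplicated records).** *Assume (2).*

*(a) $\|f_1\|_*\le C\rho^{k/2}\|\varphi\|$.*

*(b) If $k\le K\le n$, there are numbers $c_m$, depending only on $k$ and $K$, such that*
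$$\Big\|f_1-\sum_{m=k}^{K-1}c_mF_m\Big\|_*\le C\rho^{K/2}\|\varphi\|.$$

**Proof.** We start with a remainder estimate. Let $h$ be the sum of $G$ over a fixed list of $r\le K$ records, and let $A$ consist of $n-r$ i.i.d. records. Then
$$\gamma(y-G(A)-\zeta h)=p_A(y)\Lambda(\zeta),$$
where Lemma 1 applies under $p_A$ with $v=r^2\rho$.

Let $A'$ consist of $r$ further i.i.d. records, and write $p_{A,A'}=p_A\Lambda'(1)$ in the same way. Since $p=\mathbb E\,p_{A,A'}$, Cauchy–Schwarz gives, for each $y$,
$$\frac{(\mathbb E_A\,p_A\Lambda_{\ge K})^2}{p}\le\mathbb E_{A,A'}\frac{p_A\Lambda_{\ge K}^2}{\Lambda'(1)}.$$
Integrate over $y$ and apply Hölder's inequality and Lemma 1. This yields
$$\|\mathbb E_A\,p_A\Lambda_{\ge K}\|_*\le C\rho^{K/2}. \tag{3}$$

(a) Take $r=1$ and $h=G(z)$. For fixed $y$ and $A$, the coefficient $\Lambda_i$ is a homogeneous polynomial of degree $i$ in $h$. By (2), $f_1=\mathbb E[\varphi(z)p_A\Lambda_{\ge k}]$. Now use (3) with $K=k$ and Minkowski's inequality.

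(b) Since $(e^x-1)^m=x^m+O(x^{m+1})$, we can choose $c_k,\dots,c_{K-1}$ successively so that
$$\Phi(x):=e^x-\sum_{m=k}^{K-1}c_m(e^x-1)^m=Q(x)+O(x^K),\qquad Q(x)=\sum_{i<k}\frac{x^i}{i!}.$$
Expand $\Phi(x)=\sum_{j<K}\omega_je^{jx}$. The function to be bounded is $\sum_j\omega_jf_j$.

Take $r=K$ and
$$h_j=jG(z)+G(z_1)+\dots+G(z_{K-j}),$$
with $A$ independent of these records. Let $\Lambda^{(j)}$ correspond to $h_j$. Then $f_j=\mathbb E[\varphi(z)p_A\Lambda^{(j)}(1)]$.

Fix $y$ and $\eta\in\mathbb R^{dT}$. Put $X=\langle\eta,G(z)\rangle$, which is bounded, and $\psi(\zeta)=\log\mathbb Ee^{\zeta X}=O(\zeta)$. As $\zeta\to0$,
$$\begin{aligned}
\sum_j\omega_j\,\mathbb E\big[\varphi(z)e^{\zeta\langle\eta,h_j\rangle}\big]
&=e^{K\psi}\,\mathbb E\big[\varphi(z)\Phi(\zeta X-\psi)\big]\\
&=e^{K\psi}\,\mathbb E\big[\varphi(z)Q(\zeta X-\psi)\big]+O(\zeta^K)=O(\zeta^K),
\end{aligned}$$
where the last step uses (2). Thus $\sum_j\omega_j\mathbb E[\varphi(z)\langle\eta,h_j\rangle^i]=0$ for $i<K$.

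The powers $\langle\eta,\cdot\rangle^i$ span the homogeneous polynomials of degree $i$. Hence all terms $\Lambda_i^{(j)}$ with $i<K$ cancel, and
$$\sum_j\omega_jf_j=\sum_j\omega_j\,\mathbb E\big[\varphi(z)p_A\Lambda^{(j)}_{\ge K}\big].$$
Inequality (3) and Minkowski's inequality finish the proof. ∎

The injected noise alone would bound $F_m$ by a multiple of $\rho^{m/2}$. The next lemma, our main tool, replaces one factor $\sqrt\rho$ by $1/\sqrt n$.

**Lemma 3 (Cover from the other records).** *If $m\ge2$ and $n\ge2m$, then*
$$\|F_m\|_*\le C\,n^{-1/2}\rho^{(m-1)/2}\|\varphi\|.$$

**Proof.** *An enlarged observation.* Let $N=\lfloor n/(2m)\rfloor$. Select $m$ disjoint blocks of $2N$ records. Block $j$ consists of *hidden* records $z^j_1,\dots,z^j_N$ and their *partners* $\tilde z^j_1,\dots,\tilde z^j_N$. All records that are not hidden, including the partners, are called *public*.

Split the noise as $\xi_t=\sum_j\xi^j_t$ with independent $\xi^j_t\sim\mathcal N(0,I/m)$, and set
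$$u^j_t=\sum_{i=1}^Ng_t(z^j_i)+\xi^j_t,\qquad\text{so that}\qquad y_t=\sum_ju^j_t+\sum_{z\text{ public}}g_t(z).$$
Let $\mathcal F_0$ be generated by the public records. Reveal $u^1_1,\dots,u^m_1,u^1_2,\dots$ one at a time. This gives a filtration $(\mathcal F_r)_{0\le r\le R}$ with $R=mT$. The function $g_t$ is known before any $u^j_t$ is revealed.

Given all records, the variables revealed by stage $r$ have density $\prod_j\mathcal K^j_r(z^j_1,\dots,z^j_N)$, where
$$\mathcal K^j_r(x_1,\dots,x_N)=\prod_{t:\ u^j_t\text{ revealed}}\gamma_m\Big(u^j_t-\sum_ig_t(x_i)\Big)$$
and $\gamma_m$ is the $\mathcal N(0,I/m)$ density. So the hidden parts of different blocks are conditionally independent given $\mathcal F_r$. Each $z^j_i$ has conditional density
$$\pi^j_r(z)=\frac{\int\mathcal K^j_r(z,x_2,\dots,x_N)\,d\mathcal D^{N-1}}{\int\mathcal K^j_r\,d\mathcal D^N}$$
with respect to $\mathcal D$. Put $s^j_r=\pi^j_r-1$. We need three facts.

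(i) We have $s^j_0=0$, and $s^j_r$ changes only at stages that reveal a variable of block $j$. The final function $s^j_R$ is determined by $y$ and $u^j$. All of this is visible from the formula.

(ii) Fix $z$ and $J\subseteq[m]$. Then $\prod_{j\in J}\pi^j_r(z)$ is the likelihood ratio, on $\mathcal F_r$, of the experiment in which $z^j_1$ is set to $z$ for every $j\in J$. It is therefore a martingale, also conditionally on $\mathcal F_0$. By linearity, so is any product with at most one factor $\pi^j_r(z)$ or $s^j_r(z)$ from each block.

(iii) For every $z$ and $q\ge2$, we have $\mathbb E[|s^j_r(z)|^q\mid\mathcal F_0]\le C\rho^{q/2}$. Indeed,
$$\pi^j_r(z)=\mathbb E\Big[\frac{\mathcal K^j_r(z,z^j_2,\dots,z^j_N)}{\mathcal K^j_r(z^j_1,z^j_2,\dots,z^j_N)}\ \Big|\ \mathcal F_r\Big].$$
Given all records, this ratio is $\Lambda(1)$ for the noise $\sqrt m\,\xi^j_t$ and the shifts $\sqrt m\,(g_t(z)-g_t(z^j_1))$ at the revealed times. Apply Lemma 1 with $K=1$ and $v=4m\rho$, and then Jensen's inequality.

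*Comparison of martingales.* Define
$$X_r=\int\varphi\prod_{j=1}^ms^j_r\,d\mathcal D.$$
By (i)–(iii), this is a square-integrable martingale starting at zero. Expanding the product and using the likelihood ratios in (ii) gives $\mathbb E[X_R\mid y]=F_m(y)/p(y)$. Hence $\|F_m\|_*^2\le\mathbb EX_R^2$.

For each $j$, set
$$a^j_r=\varphi\prod_{j'\ne j}s^{j'}_r,\qquad U^j_r=\int a^j_r\,\pi^j_r\,d\mathcal D-\frac1N\sum_{i=1}^Na^j_r(\tilde z^j_i).$$
The partners are $\mathcal F_0$-measurable, so $U^j$ is a square-integrable martingale by (ii) and (iii). It starts at zero because $m\ge2$.

At a stage that reveals a variable of block $j$, the function $a^j_r$ does not change. At such a stage,
$$X_r-X_{r-1}=\int a^j_r\,(\pi^j_r-\pi^j_{r-1})\,d\mathcal D=U^j_r-U^j_{r-1}.$$
Thus every increment of $X$ is an increment of some $U^j$. By orthogonality of martingale increments,
$$\mathbb EX_R^2\le\sum_{j=1}^m\mathbb E(U^j_R)^2. \tag{4}$$

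*Symmetrization.* Fix $j$ and write $a=a^j_R$. Since $\pi^j_R$ is the conditional density of each hidden record in block $j$,
$$U^j_R=\mathbb E[W\mid\mathcal F_R],\qquad W=\frac1N\sum_{i=1}^N\big(a(z^j_i)-a(\tilde z^j_i)\big).$$

Exchange $z^j_i$ with $\tilde z^j_i$, keeping all other records and all noises fixed. This preserves the joint law. It leaves $y$ unchanged, because the recursion is symmetric in the $n$ records. It therefore leaves $u^{j'}$ unchanged for $j'\neq j$, and by (i) it leaves the function $a$ unchanged.

The exchange thus flips the sign of the $i$-th summand of $W$ and fixes the others. So the summands are orthogonal, and $a(z^j_i)$ has the same law as $a(\tilde z^j_i)$. Conditioning on $\mathcal F_0$ and using (iii) with Hölder's inequality, we obtain
$$\mathbb E(U^j_R)^2\le\mathbb EW^2\le\frac4{N^2}\sum_i\mathbb E\,a(\tilde z^j_i)^2\le\frac{C\rho^{m-1}\|\varphi\|^2}{N}.$$
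Combine this with (4) and $N\ge n/(4m)$. ∎

The two steps together give the upper bound.

**Theorem 1.** *For full-batch SGLD and every $k\ge2$, we have $\mathrm{Leak}_k\le C\,\Psi_k$.*

**Proof.** We may assume $\rho\le1$, since otherwise $\Psi_k=1$. For $0<\theta<1$, take
$$\mathcal D=(1-\theta)\mathcal D_0+\theta\mathcal D_1,\qquad\varphi=\frac{d(\mathcal D_1-\mathcal D_0)}{d\mathcal D}.$$
Definition 1 gives (2). The function $\varphi$ has mean zero and takes values in $[-1/(1-\theta),1/\theta]$, so $\|\varphi\|^2\le1/(\theta(1-\theta))$.

We have $\partial_\theta p=nf_1$, and hence $\|\partial_\theta\sqrt p\|_2=\frac n2\|f_1\|_*$. Therefore
$$\sqrt{2D_H(P_0,P_1)}\le\frac12\int_0^1n\|f_1\|_*\,d\theta,\qquad\int_0^1\|\varphi\|\,d\theta\le\pi. \tag{5}$$
Lemma 2(a) now gives $D_H\le Cn^2\rho^k$.

It remains to prove $D_H\le Cn\rho^{k-1}$. This is trivial if $n\rho^{k-1}>1$, and it follows from the first bound if $n<4k$. In the remaining case, apply Lemma 2(b) with $K=2k-2$ and bound each $F_m$ by Lemma 3:
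$$n\|f_1\|_*\le C\big(\sqrt n\,\rho^{(k-1)/2}+n\rho^{k-1}\big)\|\varphi\|\le2C\sqrt{n\rho^{k-1}}\,\|\varphi\|.$$
Insert this in (5). ∎

### 2.3 A Matching Attack

Suppose that a statistic $f$ has variances $\sigma_0^2,\sigma_1^2$ under $P_0,P_1$, and that its means differ by $\Delta$. Let $\bar f$ be the midpoint of the means. Cauchy–Schwarz applied to $\int(f-\bar f)(\sqrt{p_0}+\sqrt{p_1})(\sqrt{p_0}-\sqrt{p_1})$ gives the standard bound
$$D_H(P_0,P_1)\ge\frac{\Delta^2}{2\Delta^2+4\sigma_0^2+4\sigma_1^2}. \tag{6}$$

**Theorem 2.** *For full-batch SGLD and every $k\ge2$, we have $\mathrm{Leak}_k\ge c\,\Psi_k$. This is witnessed by a linear loss in dimension at most $n$ and an attacker who sees only $w_T$. The attacker's accuracy tends to one if $n\to\infty$ and $n\rho^{k-1}\to\infty$.*

**Proof.** If $\rho>1$, scale the loss down so that $\rho=1$. This leaves $\Psi_k=1$ unchanged, so assume $\rho\le1$.

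Let $J\sim\mathrm{Bin}(k,1/2)$ and $u=1-2J/k$. Let $\nu_0$ and $\nu_1$ be the laws of $u$ given that $J$ is even and odd, respectively. For a polynomial $Q$,
$$\mathbb E_{\nu_0}Q-\mathbb E_{\nu_1}Q=2^{1-k}\sum_{j=0}^k(-1)^j\binom kjQ(1-2j/k).$$
This vanishes when $\deg Q<k$, and equals $2\,k!/k^k$ for $Q(u)=u^k$. The two laws have the same mean and their average is centered, so both are centered.

Take $d=\lceil n\rho\rceil$ and $\ell(z,w)=-L\langle z,w\rangle$. Under $\mathcal D_0$ or $\mathcal D_1$, let $z=u\,e_I$, where $u\sim\nu_0$ or $u\sim\nu_1$, and $I$ is independent and uniform on $[d]$. These populations agree below order $k$. The attacker computes
$$Y=\frac{w_T-w_0}{\sqrt{2\sum_t\alpha_t}}=\sqrt\rho\sum_{i=1}^nz_i+\xi,\qquad f=\sum_{a=1}^dY_a^k,$$
where $\xi$ is standard Gaussian.

In the multinomial expansion of $\mathbb EY_a^k$, only the terms containing the $k$-th power of one record differ between the populations. Thus
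$$\Delta=\frac{2\,k!}{k^k}\,n\rho^{k/2}.$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{\pm Y_a}\le e^{1/2}(1+\rho/d)^n\le e^{3/2}$. The same holds after deleting a record or the noise. So every fixed moment of these coordinates is bounded by a constant.

Deleting record $i$ changes $f$ by at most $k\sqrt\rho\,(1+|Y'|)^{k-1}$, where $Y'$ is coordinate $I_i$ of the remaining sum. Deleting one noise coordinate changes $f$ by $O(1)$ in $L^2$. The Efron–Stein inequality gives
$$\sigma_0^2+\sigma_1^2\le C(n\rho+d)\le C'\max\{1,n\rho\}.$$
Hence $\Delta^2/(\sigma_0^2+\sigma_1^2)\ge c\min\{n^2\rho^k,n\rho^{k-1}\}$. Inequality (6) proves the lower bound. Chebyshev's inequality for the test that compares $f$ with $\bar f$ proves the last claim. ∎

### 2.4 Mini-batches

Mini-batch noise has its own covariance, which can reveal the population. Its effect is controlled by
$$\kappa^2=L^4\sum_{t:\ b_t<n}\frac{\alpha_t^2}{b_t^2}.$$
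At a fixed budget $\Gamma$, this tends to zero with the largest step size.

**Theorem 3.** *For every $k\ge2$ and all batch sizes,*
$$c\sqrt{\Psi_k}-\kappa\ \le\ \sqrt{\mathrm{Leak}_k}\ \le\ C\sqrt{\Psi_k}+\kappa. \tag{7}$$
*If $\alpha_tL^2\le2b_t$ for all $t$, then*
$$\mathrm{Leak}_2\asymp\min\{1,\ \Gamma^2/n^2+\kappa^2\}.$$

**Proof.** Put $\varepsilon_t=\alpha_tL^2/(2b_t)$. For (7) we may assume $\kappa<1$. We compare with the full-batch run step by step, following the approach of Das, Nagaraj and Raj (2023).

Fix the sample, a step with $b_t<n$, and the past. Drop the index $t$, and note that $\varepsilon\le1/2$. Let $X$ be $\sqrt{\alpha/2}$ times the difference between the full gradient and the batch gradient, and let $X'$ be an independent copy. The KL divergence of $\xi+X$ from $\xi$ is at most
$$\log(1+\chi^2)=\log\mathbb Ee^{\langle X,X'\rangle}.$$

This expectation can only increase if we sample with replacement. To see this, draw $b$ indices with replacement and complete their set uniformly to a $b$-subset. Given that subset, the first average has conditional mean equal to the subset average. Now apply Jensen's inequality in each argument.

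With replacement, Hoeffding's lemma gives $\mathbb Ee^{\langle X,X'\rangle}\le\mathbb Ee^{\varepsilon\|X'\|^2/2}$. Also $\mathbb E\|X'\|\le\sqrt\varepsilon$, and the bounded differences inequality gives
$$\mathbb Ee^{\lambda\|X'\|}\le e^{\lambda\mathbb E\|X'\|+\lambda^2\varepsilon/2}\qquad(\lambda\in\mathbb R).$$
Averaging over $\lambda\sim\mathcal N(0,\varepsilon)$,
$$\mathbb Ee^{\varepsilon\|X'\|^2/2}\le(1-\varepsilon^2)^{-1/2}\exp\Big(\frac{\varepsilon^2}{2(1-\varepsilon^2)}\Big)\le e^{2\varepsilon^2}.$$

By the chain rule, the two runs have KL divergence at most $\kappa^2/2$ for each sample. Since $D_H\le\mathrm{KL}/2$ and $D_H$ is jointly convex, their averaged laws satisfy $\sqrt{D_H}\le\kappa/2$. The triangle inequality and Theorems 1 and 2 give (7).

For the last claim, take $d=1$ and $\ell(z,w)=-Lzw$. Let $z=0$ under $\mathcal D_0$, and let $z$ be a uniform sign under $\mathcal D_1$. Under $\mathcal D_1$ the normalized increment is $y_t=\xi_t+Z_t$, with $\mathbb EZ_t^2=\varepsilon_t\le1$ and $\mathbb EZ_t^4\le3\varepsilon_t^2$.

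For $f=\sum_t\varepsilon_ty_t^2$, we get $\Delta=\sum_t\varepsilon_t^2\ge\kappa^2/4$ and $\sigma_0^2=2\Delta$. The $y_t$ are independent given the sample, and $\mathbb Ey_t^4\le12$. By the law of total variance,
$$\sigma_1^2\le12\Delta+\mathbb E\Big(\sum_t\varepsilon_tZ_t^2\Big)^2\le12\Delta+3\Delta^2.$$
Thus (6) yields $\mathrm{Leak}_2\ge\Delta/(56+14\Delta)\ge c\min\{1,\kappa^2\}$. Combine this with (7) and $\Psi_2\asymp\min\{1,\Gamma^2/n^2\}$. ∎

Wu et al. use Poisson sampling and divide by the realized batch size. Given the batch sizes, this is (1), provided empty batches are skipped. By convexity, $D_H(P_0,P_1)\le C\Psi_k+2\,\mathbb E\kappa^2$ for that version.

### 2.5 Gaussian Approximation

The case $k=3$ gives a central limit theorem. Fix one population, and let $P$ be the law of its full-batch trajectory. Write $\mu(w)=\mathbb E\nabla\ell(z,w)$ and $e(z,w)=\nabla\ell(z,w)-\mu(w)$. Let $\Xi$ be a centered Gaussian field with the covariance of $e(z,\cdot)$. Let $P^{\mathrm G}$ be the law of the trajectory when the empirical gradient is replaced by $\mu+n^{-1/2}\Xi$, with $\Xi$ sampled sequentially along the path.

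**Theorem 4.** *For an absolute constant $C$,*
$$D_H(P,P^{\mathrm G})\le C\min\{1,\ \Gamma^3/n^4,\ \Gamma^2/n^3\},$$
*and this order is attained in the worst case.*

**Proof.** For $N\ge n$, let $P^N$ be the trajectory law for the field $\mu+(nN)^{-1/2}\sum_{i\le N}e(z_i,\cdot)$. Thus $P^n=P$.

Both $P^N$ and $P^{2N}$ are full-batch runs on $N$ records, with respective per-record gradients
$$\mu+\sqrt{N/n}\;e(z,\cdot)\qquad\text{and}\qquad\mu+\sqrt{N/n}\;\frac{e(z,\cdot)+e(z',\cdot)}{\sqrt2}.$$
These agree below order $3$ and have norm at most $4L\sqrt{N/n}$. Apply Theorem 1 with $(N,16\rho n/N)$ in place of $(n,\rho)$:
$$D_H(P^N,P^{2N})\le C\,\frac nN\min\{n^2\rho^3,\ n\rho^2\}.$$
The square roots of these bounds form a geometric series over $N=n,2n,4n,\dots$.

At each fixed $y$, the density of $P^N$ converges to that of $P^{\mathrm G}$, by the central limit theorem in $\mathbb R^{dT}$ applied to the bounded continuous function $\gamma$. Fatou's lemma gives the upper bound.

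For $k=3$, the two populations of Theorem 2 share the same $P^{\mathrm G}$. By the triangle inequality, one of them has $D_H(P,P^{\mathrm G})\ge c\Psi_3$. ∎

### 2.6 Discussion on Our Results

**A record-level guarantee does not imply the hierarchy.** The populations in Theorem 2 have disjoint supports, so a single record identifies its source. Consider releasing $\sqrt\rho$ times the number of records in the first support, plus standard Gaussian noise. This has leave-one-out Rényi divergence at most $\lambda\rho/2$, yet it reveals the population once $\Gamma\gg1$. Theorem 1 relies on the fact that SGLD sees the data only through sums of gradients.

**Adaptivity does not change the worst-case order.** The upper bound allows any non-convex loss and reveals all iterates. The lower bound uses a linear loss and the last iterate. The proof of Theorem 1 only needs $g_t$ to be a function of the record and the past, with $\|G\|^2\le\rho$ and condition (2). It therefore also covers momentum, data-independent regularizers, and clipping, with the moments taken after clipping. At inverse temperature $\beta$, replace $\Gamma$ by $\beta\Gamma$.

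**Limitations.** We do not determine how the constants grow with $k$, or the optimal mini-batch term for $k\ge3$. The moments must agree exactly, although small errors are tolerated. Changing a population by $\delta$ in total variation changes the full-batch trajectory law by at most $n\delta\sqrt\rho=\delta\sqrt{\Gamma/2}$ in total variation, by coupling the samples and applying Pinsker's inequality to each changed record. Finally, our attacker observes weights. The property experiment of Wu et al. exposes hidden features, which our theorems do not cover.

### 2.7 Comparisons with Previous Works

We know of no earlier sharp bound on property inference against SGLD. The table shows the budgets up to which existing methods protect a property in the full-batch setting.

| Method | Bound on $D_H$ | $k=2$ | $k=3$ | $k=4$ | General $k$ |
|---|---|---|---|---|---|
| Record-level bound, applied $n$ times | $\Gamma$ | $1$ | $1$ | $1$ | $1$ |
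| Comparison with population dynamics | $\Gamma/n$ | $n$ | $n$ | $n$ | $n$ |
| Lindeberg replacement | $n^2\rho^k$ | $n$ | $n^{4/3}$ | $n^{3/2}$ | $n^{2-2/k}$ |
| Theorems 1 and 2 (sharp) | $\Psi_k$ | $n$ | $n^{3/2}$ | $n^{5/3}$ | $n^{2-1/(k-1)}$ |

The second row is the KL chain rule with the population gradient as reference, in the spirit of Negrea et al. (2019).

The third row is our Lemma 2(a), an adaptation of Lindeberg's method (Chatterjee 2006). Dembo, Lubetzky and Zeitouni (2021) combined that method with Girsanov's formula to prove universality of the empirical path measure in asymmetric spin glass dynamics. Arnese and Hu (2026) give quantitative results for that model. Our new ingredients are Lemmas 2(b) and 3, which improve the third row by a power of $n$ for every $k\ge3$.

Das, Nagaraj and Raj (2023) use Gaussian-smoothed central limit theorems to compare SGLD with its exact-gradient version. Their batch noise is drawn afresh at each step, so the chain rule applies. In Theorem 4, the random object being approximated is the dataset itself, which is drawn once and reused at every step.

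## 3 Related Work

**Property Inference.** These attacks were introduced by Ateniese et al. (2015) and extended to gradient updates by Melis et al. (2019). Hartmann et al. (2023) identify the finiteness of the sample as a source of leakage. They show that the variance of a regression estimator can reveal the population when its mean does not. Our results quantify this source for SGLD at every moment order.

**Record-level Leakage of SGLD.** Wang, Fienberg and Smola (2015) relate SGLD to differential privacy, and Pensia, Jog and Loh (2018) bound its mutual information with the sample. Like the analysis of Wu et al., these bounds make no use of agreement between populations.

**Borrowed Techniques.** Splitting a convolution into factors, each absorbing one difference, is classical in the approximation of sums of independent variables (see Roos 2010). Revealing part of a sample to control a posterior is related to pinning (Montanari 2008). Exchanging a record with a partner is the symmetrization of Vapnik and Chervonenkis (1971). Inequality (4) lets us combine these ideas when the summands are chosen adaptively.

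## 4 Illustrative Examples

We report no experiments, but give two settings in which Definition 1 is easy to check. The statements concern full-batch runs, or runs with $\kappa\to0$.

**Label Noise.** Consider square-loss regression with a network $h_w$, where the labels, outputs and Jacobians are bounded. For $z=(x,v)$, the gradient $(h_w(x)-v)\nabla h_w(x)$ is affine in the label $v$. Two populations therefore agree below order $k$ if they share the law of $x$ and the first $k-1$ conditional moments of $v$. This holds for every architecture. When the lower moments agree, the variance of the label noise is hidden for $\Gamma\ll n$, its skewness for $\Gamma\ll n^{3/2}$, and its kurtosis for $\Gamma\ll n^{5/3}$.

**Subgroup Proportions.** If two subgroups agree below order $k$, so do any two mixtures of them. For $\Gamma\ll n^{2-1/(k-1)}$, no attacker can then distinguish between any two values of the mixing proportion with constant advantage. This holds even if every record displays its subgroup.

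## 5 Conclusion

We determined, up to constants depending on $k$, how much the full-batch SGLD trajectory can reveal about a property that first appears in the $k$-th gradient moments. The critical budget is $n^{2-1/(k-1)}$. These thresholds lie between the constant budget at which the mean gradient becomes visible and the budget $n^2$ at which a single record does. The optimal dependence on the batch size for $k\ge3$ remains open.
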